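\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Accidental zeros of orthogonal group integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The integral $I(a)=\int_{O_n}\prod u_{ij}^{a_{ij}}\,du$ vanishes when some row or column of $a$ has odd sum, and Banica and Schlenker asked about the converse. We show that for $n\geq3$ the answer depends on the arithmetic of the even degree $d=\Sigma a_{ij}$. (1) For $n$ odd and $d\geq(n+13)/2$, the converse holds in degree $d$ if and only if $n+d-2$ is prime. (2) For $n$ even it holds when $n+d-2$ is divisible by a certain power of $2$, depending only on $n$, and it fails for all large $d$ in certain residue classes. At $n=4,6$ these two cases cover all large $d$. (3) For each $n$ we find all the shapes $p\times q$ for which it holds in every degree.
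\end{abstract}

\maketitle

\section*{Introduction}

The simplest general fact about the polynomial integrals over the orthogonal group,
$$I(a)=\int_{O_n}\prod_{i=1}^p\prod_{j=1}^qu_{ij}^{a_{ij}}\,du,\qquad a\in M_{p\times q}(\mathbb N),\quad p,q\leq n,$$
is a vanishing rule. Changing the sign of a row or column of $u$ shows that $I(a)=0$ unless $a$ is \emph{admissible}, meaning that all its row and column sums are even. Whether this rule accounts for all the zeros was asked by Banica \cite{ban}, and again by Banica and Schlenker \cite[Section 1]{bsc}. It does so for one-row matrices and at $n=2$, where $I(a)$ is a signed quotient of products of factorials.

Let us call \emph{accidental zero} an admissible matrix $a$ with $I(a)=0$. Here are three of them, with the dimension written as a subscript:
$$I_3\begin{pmatrix}2&1&1\\2&1&1\end{pmatrix}
=I_4\begin{pmatrix}13&4&3\\4&1&1\\1&1&0\end{pmatrix}
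=I_6\begin{pmatrix}10&1&1\\2&1&1\\2&0&0\end{pmatrix}=0.$$

Our purpose is to find how far the vanishing rule can be turned into an equivalence. Let $d=\Sigma a_{ij}$ be the degree of $a$, which is even. The relevant quantity turns out to be
$$N=n+d-2.$$
In odd dimension, what matters is whether this number is prime.

\begin{thmA}
Let $n\geq3$ be odd and $d\geq2$ be even.
\begin{enumerate}
\item If $N$ is prime, there is no accidental zero of degree $d$.
\item If $N$ is composite and $d\geq(n+13)/2$, there is one, of shape $2\times3$.
\end{enumerate}
In particular, $O_3$ has no accidental zero of degree $d$ if and only if $d+1$ is prime.
\end{thmA}

In even dimension the role of primality is taken by the $2$-adic valuation $\nu(N)$. The second assertion below is the main technical result of the paper.

\begin{thmB}
Let $n\geq4$ and $d\geq2$ be even. Set $e_4=2$, $e_6=3$, and $e_n=n^2\log_2n$ for $n\geq8$.
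\begin{enumerate}
\item If $\nu(N)\leq\nu(n-2)$, and $d$ is large enough in terms of $n$, there is an accidental zero of degree $d$, of shape $3\times3$.
\item If $\nu(N)\geq e_n$ there is none, of any shape. In fact $n(n+2)\ldots(n+d-2)\,I(a)$ is then a quotient of two odd integers, for every admissible $a$ of degree $d$.
\end{enumerate}
In particular, for large $d$, the group $O_4$ has no accidental zero of degree $d$ if and only if $d\equiv2\pmod4$, and $O_6$ has none if and only if $d\equiv4\pmod8$.
\end{thmB}

Thus the converse fails in every dimension $n\geq3$. The degrees in which it survives form an infinite set of density zero when $n$ is odd, and contain an infinite arithmetic progression when $n$ is even. For even $n\geq8$ we do not decide the intermediate values of $\nu(N)$.

If we fix the shape instead of the degree, as is done in \cite{bcs}, \cite{bsc}, the answer is complete.

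\begin{thmC}
Let $n\geq3$ and $2\leq p\leq q\leq n$. The set $M_{p\times q}(\mathbb N)$ contains no accidental zero if and only if $p=q=2$, or $p=2$ and $n$ is even.
\end{thmC}

The closest earlier work is that of Nessler and Begzjav \cite{nbe}, on the rotational averages used in spectroscopy, which is the case $n=3$. They found that the parity rule is sufficient in some even degrees and not in others, so the existence of accidental zeros at $n=3$ is due to them. To our knowledge the first matrix above is theirs, and primality conditions on the degree already occur in their discussion. We know of no earlier results of this kind for $n\geq4$.

Theorem A also has a model in a different setting. Glynn \cite{gly} proved that when $l+1$ is prime, every monomial with row and column sums $l$ occurs in $\det(x_{ij})^l$, and Itoh and Shimoyoshi \cite{ish} proved the converse in size $\geq3$. The idea of building a zero from a factorization is the same here as there. We know of no such model for Theorem B.

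Theorem A\,(1) is a short consequence of the formula of Collins and Matsumoto \cite{cma} and Zinn-Justin \cite{zin}, in which the prime $N$ divides the denominator of a single term. That argument says nothing at the prime $2$. We use instead an expansion of $I(a)$ around its first row and column, which passes from $O_n$ to $O_{n-2}$. The short cases of this expansion produce the zeros. In general its length is unbounded, and we show that its terms decrease $2$-adically, uniformly in $a$. The main outside tool for this is the extremal projector of Asherova, Smirnov and Tolstoy \cite{ast}.

Section 1 collects the known formulae, and Sections 2--3 contain the expansion and its short cases. Theorems A, B, C are proved in Sections 4, 5--6, 7 respectively, and Section 8 lists what remains open.

\section{Integration formulae}

Outside the general statements of this section we assume $n\geq3$, and we set $m=n-2$. Matrices are completed with zeros when needed, and $u^a=\prod u_{ij}^{a_{ij}}$. A \emph{unit} is a rational number $c$ with $\nu(c)=0$. We write
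$$Z_k(t)=t(t+2)\ldots(t+2k-2).$$
The set $D_k$ of pairings of $\{1,\ldots,2k\}$ has $Z_k(1)$ elements. Given a multi-index $(i_1,\ldots,i_{2k})$, a symmetric matrix $G$ and $\pi\in D_k$, we let $G_\pi$ be the product of the entries $G_{i_ti_{t'}}$ over the pairs $\{t,t'\}\in\pi$.

\begin{definition}
For an admissible matrix $a$ of degree $d=2k$ we set $N=n+d-2$ and
$$\Psi(a)=Z_k(n)I(a).$$
For $0\leq s\leq k$ we set $N_s=Z_k(n)/Z_{k-s}(n)=N(N-2)\ldots(N-2s+2)$.
\end{definition}

This is the normalization $J$ of \cite{bsc}, without the double factorials of the entries.

\begin{proposition}\label{sphere}
The moments of the uniform measure on a sphere are as follows.
\begin{enumerate}
\item Let $\rho_1,\ldots,\rho_l$ be the sums of squares over disjoint groups of $t_1,\ldots,t_l$ coordinates of $S^{t-1}$. Then
$$\E\,\rho_1^{k_1}\ldots\rho_l^{k_l}=\frac{Z_{k_1}(t_1)\ldots Z_{k_l}(t_l)}{Z_{k_1+\ldots+k_l}(t)}.$$
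A monomial in the coordinates having an odd exponent has mean zero.
\item If $y$ is uniform on the unit sphere of a $t$-dimensional subspace, with orthogonal projection $H$, then $\E\,y_{j_1}\ldots y_{j_{2s}}=Z_s(t)^{-1}\sum_{\sigma\in D_s}H_\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
A standard Gaussian vector of $\mathbb R^t$ has uniform direction, independent of its length, and the $2k$-th moment of the length is $Z_k(t)$. So (1) follows from the independence of the Gaussian coordinates, and (2) from the Wick formula.
\end{proof}

Next comes the Weingarten formula of Collins and \'Sniady \cite{csn}, with the Weingarten matrix in the form found in \cite{cma}, \cite{zin}.

\begin{theorem}\label{wein}
For all $n,k\geq1$,
$$\int_{O_n}u_{i_1j_1}\ldots u_{i_{2k}j_{2k}}\,du=\sum_{\pi,\sigma\in D_k}\delta_\pi(i)\delta_\sigma(j)W_{kn}(\pi,\sigma),$$
where $\delta_\pi(i)$ is $1$ if $i$ is constant on the pairs of $\pi$ and $0$ otherwise, and
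$$W_{kn}=\sum_\lambda\frac{Q_\lambda}{\prod_{(i,j)\in\lambda}(n+2j-i-1)}.$$
Here $\lambda$ runs over the partitions of $k$ with at most $n$ rows, $(i,j)$ is the box in row $i$ and column $j$, and $Q_\lambda$ is the matrix by which the central idempotent
$$\frac{\chi^{2\lambda}(1)}{(2k)!}\sum_{g\in S_{2k}}\chi^{2\lambda}(g)g$$
acts on $\mathbb C^{D_k}$.
\end{theorem}

We will apply this to $O_m$ in the following form. To multi-indices $i,j$ of length $2s$ we associate the ``Weingarten polynomial'' in the entries of two symmetric matrices,
$$P(G,H)=\sum_{\pi,\sigma\in D_s}W_{sm}(\pi,\sigma)G_\pi H_\sigma,$$
where $G_\pi$ is formed with $i$ and $H_\sigma$ with $j$. It has rational coefficients, and is homogeneous of degree $s$ in each of $G,H$. At $s=0$ it is $1$, and at $s=1$ it is $G_{i_1i_2}H_{j_1j_2}/m$. By multilinearity, for any complex matrices $A,B$ with $m$ rows,
\begin{equation}\label{gram}
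\int_{O_m}\prod_{t=1}^{2s}(A^\top gB)_{i_tj_t}\,dg=P(A^\top A,B^\top B).
\end{equation}

\section{Cross expansion}

Following \cite{bsc}, a cross is the union of a row and a column. We separate the first cross of $u$ from the other entries, by the classical decomposition of $O_n$ into double cosets of $O_{n-1}$. The coordinates of $\mathbb R^{n-1}$ are indexed by $2,\ldots,n$.

\begin{proposition}\label{decomp}
Let $x$ be a coordinate of a uniform point of $S^{n-1}$, let $v,w$ be uniform on $S^{n-2}$, with $x,v,w$ independent, and set $r=\sqrt{1-x^2}$. Given these, let $h$ be a uniform isometry $v^\perp\to w^\perp$, extended by $hv=0$. Then
$$u=\begin{pmatrix}x&rv^\top\\ rw&h-xwv^\top\end{pmatrix}$$
is uniform on $O_n$. The conditional moments of $h$ of odd degree vanish, and
\begin{equation}\label{cond}
\E(h_{i_1j_1}\ldots h_{i_{2s}j_{2s}}\mid x,v,w)=P(1-ww^\top,1-vv^\top).
\end{equation}
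\end{proposition}

\begin{proof}
The matrix $u$ is the direct sum of $h:v^\perp\to w^\perp$ and of the isometry $\mathbb R\oplus\mathbb Rv\to\mathbb R\oplus\mathbb Rw$ with matrix $\left(\begin{smallmatrix}x&r\\ r&-x\end{smallmatrix}\right)$, so it is orthogonal. For $g,g'\in O_{n-1}$ the triples $(v,w,h)$ and $(g'v,gw,ghg'^\top)$ have the same law, so the law of $u$ is invariant on both sides under $O_{n-1}$. A double coset is determined by the entry $u_{11}$, hence a bi-invariant law is determined by the law of this entry. Since $x$ has the right law, $u$ is uniform.

Now write $h=A^\top gB$, where $g$ is uniform on $O_m$ and the rows of $A,B$ are orthonormal bases of $w^\perp,v^\perp$. The odd moments vanish by $g\to-g$, and \eqref{cond} follows from \eqref{gram}.
\end{proof}

Given $a$, let $(i_1,j_1),\ldots,(i_L,j_L)$ be the list of positions $(i,j)$ with $i,j\geq2$, each repeated $a_{ij}$ times. For a subset $S\subset\{1,\ldots,L\}$ of even size, let $P_S$ be the Weingarten polynomial of $(i_t)_{t\in S},(j_t)_{t\in S}$, and set
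$$T_S=\E\left(\prod_{i\geq2}w_i^{a_{i1}}\prod_{j\geq2}v_j^{a_{1j}}\prod_{t\notin S}w_{i_t}v_{j_t}\cdot P_S(1-ww^\top,1-vv^\top)\right).$$

\begin{theorem}\label{cross}
Any admissible matrix has a ``cross expansion''
$$\Psi(a)=\sum_{s\geq0}N_s\sum_{|S|=2s}\theta_ST_S$$
with $\theta_S\in\mathbb Z$. If $n$ is even, all the $\theta_S$ are odd, and the term $s=0$ is a unit.
\end{theorem}

\begin{proof}
Insert Proposition \ref{decomp} into $u^a$ and expand, with $S$ being the set of factors in which $h$ is selected. Only the sets of even size $2s$ contribute. The exponent of $r$ is the sum of the first row and column sums minus $2a_{11}$, so it is an even number $2\rho$. The exponent of $x$ is then $2(k-s-\rho)$, and Proposition \ref{sphere} gives
$$\E\,x^{2(k-s-\rho)}r^{2\rho}=\frac{Z_{k-s-\rho}(1)Z_\rho(n-1)}{Z_{k-s}(n)}.$$
This proves the formula, with $\theta_S=(-1)^LZ_{k-s-\rho}(1)Z_\rho(n-1)$, which is odd for $n$ even. In $T_\emptyset$ the exponents of $w_i,v_j$ are row and column sums of $a$, hence even. When $n-1$ is odd, all such moments of $S^{n-2}$ are units.
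\end{proof}

\section{Two explicit families}

When at most three factors of $u^a$ lie outside the cross, we only need the case $s=1$ of \eqref{cond}. The sign of $I(a)$ is then that of a simple expression.

In both proofs below, $\omega$ is a monomial in $x,r,v_j,w_i$ with even exponents, and we write $\E'f=\E(\omega f)/\E(\omega)$. The variables $x,v,w$ are still independent for $\E'$.

\begin{proposition}\label{first}
If $\alpha,\beta,\gamma$ are even and $\gamma'$ is odd, then
$$I\begin{pmatrix}\alpha&1&\gamma'\\ \beta&1&1\\ \gamma&0&0\end{pmatrix}$$
is a positive multiple of $m(\alpha+1)(\beta+1)-N(m+\gamma)$.
\end{proposition}

\begin{proof}
By \eqref{cond}, the conditional mean of $u_{22}u_{23}$ is $v_2v_3\left(x^2w_2^2-(1-w_2^2)/m\right)$. Thus, with $\omega=x^\alpha r^{\beta+\gamma+\gamma'+1}w_2^\beta w_3^\gamma v_2^2v_3^{\gamma'+1}$, our integral is
$$\E(\omega)\left(\E'x^2\cdot\E'w_2^2-\frac{1-\E'w_2^2}{m}\right).$$
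The degree of $\omega$ in $(x,r)$ is $d-2$, so Proposition \ref{sphere} gives
$$\E'x^2=\frac{\alpha+1}{N},\qquad\E'w_2^2=\frac{\beta+1}{m+1+\beta+\gamma}.$$
It remains to multiply by $mN(m+1+\beta+\gamma)$.
\end{proof}

\begin{proposition}\label{second}
If $\beta,\beta'$ are even and $\alpha,\gamma,\gamma'$ are odd, then
$$I\begin{pmatrix}\alpha&\beta'&\gamma'\\ \beta&1&1\\ \gamma&1&0\end{pmatrix}$$
is a positive multiple of
$$\frac{n-1+\gamma}{\beta+1}+\frac{n-1+\gamma'}{\beta'+1}-1-\frac{m(\alpha+2)}{N}.$$
\end{proposition}

\begin{proof}
The conditional mean of $u_{22}u_{23}u_{32}$ has one term with no factor $h$, and three terms with two such factors. It equals
$$-x^3w_2^2w_3v_2^2v_3-\frac{xw_3v_3}{m}\left(-(1-w_2^2)v_2^2-(1-v_2^2)w_2^2+w_2^2v_2^2\right).$$
Thus, with $\omega=x^{\alpha+1}r^{\beta+\gamma+\beta'+\gamma'}w_2^\beta w_3^{\gamma+1}v_2^{\beta'}v_3^{\gamma'+1}$, our integral is
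$$\frac{\E(\omega)}{m}\,\E'\left(v_2^2+w_2^2-(mx^2+3)v_2^2w_2^2\right).$$
Again $\omega$ has degree $d-2$ in $(x,r)$, and Proposition \ref{sphere} gives
$$\E'x^2=\frac{\alpha+2}{N},\qquad\frac1{\E'w_2^2}=1+\frac{n-1+\gamma}{\beta+1},\qquad\frac1{\E'v_2^2}=1+\frac{n-1+\gamma'}{\beta'+1}.$$
Dividing by $\E'v_2^2\cdot\E'w_2^2$ gives the result.
\end{proof}

\section{The odd case}

We can now prove Theorem A, beginning with its non-vanishing half.

\begin{proposition}\label{prime}
If $a$ is admissible of degree $d\geq2$ and $N$ is prime, then the $N$-adic valuation of $I(a)$ is $-1$.
\end{proposition}

\begin{proof}
We split $I(a)$ according to the partitions $\lambda$ in Theorem \ref{wein}. Since $n\geq3$ we have $N>d$, so $N$ does not divide $d!$, which is a common denominator for the entries of $Q_\lambda$. If $\lambda\neq(k)$, its boxes satisfy $i\leq n$ and $j\leq k-1$, so that $1\leq n+2j-i-1<N$. The contribution of such a partition therefore has denominator prime to $N$.

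All the entries of $Q_{(k)}$ are equal to $1/Z_k(1)$. So if the row and column sums of $a$ are $2r_i$ and $2c_j$, the contribution of $(k)$ is
$$\frac{\prod_iZ_{r_i}(1)\prod_jZ_{c_j}(1)}{Z_k(1)Z_k(n)}.$$
The last factor of $Z_k(n)$ is $N$, and all the other factors are positive integers less than $N$.
\end{proof}

\begin{theorem}\label{odd}
Let $n\geq3$ be odd and $d\geq(n+13)/2$ be even. The following are equivalent:
\begin{enumerate}
\item There is an accidental zero of degree $d$.
\item There is an accidental zero of degree $d$ and shape $2\times3$.
\item The number $N=n+d-2$ is composite.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (1), and (1) implies (3) by Proposition \ref{prime}. Assume (3). Since $N$ is odd, we can write $N=(\alpha+1)(\beta+1)$ with $\alpha,\beta\geq2$ even. The sum of the two factors is at most $N/3+3$, so
$$\alpha+\beta\leq\frac N3+1\leq d-4,$$
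the last inequality being our assumption on $d$. Thus $\gamma'=d-3-\alpha-\beta$ is odd and positive, and Proposition \ref{first} with $\gamma=0$ gives
$$I\begin{pmatrix}\alpha&1&\gamma'\\ \beta&1&1\end{pmatrix}=0.$$
This matrix is admissible of degree $d$, which proves (2).
\end{proof}

At $n=3$ the degrees left out are $d=2,4,6$, and for these $N=d+1$ is prime. This completes the proof of Theorem A.

\section{Dyadic estimates}

In this section and the next one $n\geq4$ is even. In the cross expansion, $N_s$ contains about $2s$ factors of $2$, and the denominators of $P_S$ can contain just as many. Two effects break the tie. The diagonal entries of $1-ww^\top$ and $1-vv^\top$ are $2$-adically small on average, and the monomials of $P_S$ with few diagonal entries have small denominators. We begin with the first effect.

\begin{lemma}\label{gain}
Let $t$ be odd and $z$ be uniform on $S^{t-1}$. For any monomial $z^\alpha$ and any indices $i_1,\ldots,i_\kappa$, distinct or not,
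$$\nu\left(\E\,z^\alpha(1-z_{i_1}^2)\ldots(1-z_{i_\kappa}^2)\right)\geq\frac\kappa2.$$
\end{lemma}

\begin{proof}
We may assume $\alpha=2b$ with $b\in\mathbb N^t$. Let $\phi(b)=\E z^{2b}$, which is a unit, and write $|b|=\Sigma b_i$. For a function $f$ on $\mathbb N^t$, let $f^{(i)}$ be its shift by $b_i\to b_i+1$, and let $\Delta_if=f^{(i)}-f$. Our mean is $\pm\Delta_{i_1}\ldots\Delta_{i_\kappa}\phi(b)$.

Let $\mathcal A_\kappa$ be the $\mathbb Z$-span of the functions
$$\frac{2^jb^\gamma}{\ell_1(b)\ldots\ell_c(b)},\qquad 2j-|\gamma|\geq\kappa,$$
where $b^\gamma$ is a monomial, $c\geq0$, and each $\ell(b)$ is $2|b|$ plus a positive odd constant. The values of these functions have valuation at least $\kappa/2$. The shifts preserve $\mathcal A_\kappa$, and $\mathcal A_1\mathcal A_\kappa\subset\mathcal A_{\kappa+1}$. Also $\Delta_i\mathcal A_\kappa\subset\mathcal A_{\kappa+1}$ by the Leibniz rule, because $\Delta_i$ lowers the degree of a monomial and $\Delta_i(1/\ell)=-2/(\ell(\ell+2))$.

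By Proposition \ref{sphere} we have $\Delta_i\phi=\phi\psi_i$, where
$$\psi_i=\frac{2b_i-2|b|+1-t}{t+2|b|}\in\mathcal A_1.$$
Hence for $f\in\mathcal A_\kappa$ we get
$$\Delta_i(\phi f)=\phi\left(\Delta_if+\psi_if^{(i)}\right)\in\phi\mathcal A_{\kappa+1}.$$
Starting from $f=1$, we conclude that $\Delta_{i_1}\ldots\Delta_{i_\kappa}\phi\in\phi\mathcal A_\kappa$.
\end{proof}

For the second effect we integrate over $O_m$ in an isotropic basis. Write $m=2l$, and choose a complex matrix $F$ such that
$$F^\top F=\Omega,\qquad\Omega=\begin{pmatrix}0&1_l\\1_l&0\end{pmatrix}.$$
Let $R=l(l-1)$, and for $s\geq1$ let
$$\Lambda_s=1+R\lfloor\log_2(s+m-3)\rfloor,$$
with the convention $\Lambda_s=1$ when $m=2$.

We use the following theorem of Asherova, Smirnov and Tolstoy \cite{ast}, for which see also \cite{mol}. In a complex semisimple Lie algebra, choose an $\mathfrak{sl}_2$-triple $(e_\gamma,h_\gamma,f_\gamma)$ for each positive root $\gamma$, let $\rho$ be the half-sum of the positive roots, and consider the series
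$$p_\gamma=\sum_{j\geq0}\frac{(-1)^j}{j!}f_\gamma^je_\gamma^j\prod_{i=1}^j\frac1{h_\gamma+\rho(h_\gamma)+i}.$$
Then the product $p$ of the $p_\gamma$, taken in a normal ordering of the positive roots, satisfies $e_\gamma p=0$ for all positive $\gamma$. We only apply $p$ to vectors of weight zero in finite-dimensional modules. There the series terminate and no denominator vanishes.

\begin{lemma}\label{split}
The integral over $g\in O_m$ of any monomial of degree $2s$ in the entries of $F^{-1}gF$ is a rational number of valuation at least $-\Lambda_s$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the average of $(F^{-1}gF)^{\otimes2s}$ over $SO_m$. This is the equivariant projection of $V=(\mathbb C^m)^{\otimes2s}$ onto the invariants of the special orthogonal group of $\Omega$. The average over $O_m$ is $\frac12(1+\tau^{\otimes2s})\Pi$, where $\tau$ exchanges the coordinates $1$ and $l+1$. So we must show that the entries of $\Pi$ are rational, of valuation at least $1-\Lambda_s$.

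Take the diagonal Cartan subalgebra. The standard basis of $V$ consists of weight vectors, and $\Pi$ kills those of nonzero weight. At $m=2$ it fixes the others, and we are done.

Let $m\geq4$, and let $\xi\in V$ have weight zero. Then $p\xi$ has weight zero and is killed by all the $e_\gamma$, so it is invariant. Also $p\xi-\xi$ lies in $\sum f_\gamma V\subset\ker\Pi$. Therefore $\Pi\xi=p\xi$.

There are $R$ positive roots, and the numbers $\rho(h_\gamma)$ are their heights, which lie between $1$ and $m-3$. On the weight zero space of $V$ we have
$$p_\gamma=\sum_{j=0}^s(-1)^j\binom{\rho(h_\gamma)+j}{j}^{-1}\frac{f_\gamma^j}{j!}\cdot\frac{e_\gamma^j}{j!}.$$
The sum stops at $s$ because the roots have $\ell^1$-norm $2$, and the weights of $V$ have $\ell^1$-norm at most $2s$.

We can take $e_\gamma$ and $f_\gamma=e_\gamma^\top$ of the form $E_{bc}-E_{\bar c\bar b}$, where the bar is the shift by $l$ modulo $m$, and $c\neq b,\bar b$. These are integer matrices of square zero, so $e_\gamma^j/j!$ and $f_\gamma^j/j!$ act on $V$ by integer matrices. By Kummer's theorem each binomial coefficient above has valuation at most $\lfloor\log_2(s+m-3)\rfloor$. Multiplying the $R$ operators $p_\gamma$ gives the bound.
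\end{proof}

We now transfer such bounds from the integrals to the coefficients of $P$.

\begin{proposition}\label{coef}
Let $P$ be the Weingarten polynomial of two multi-indices in $\{1,\ldots,m\}^{2s}$, with $s\geq1$. Let $c$ be the coefficient of a monomial containing in all $\kappa$ diagonal factors $G_{ii},H_{jj}$, counted with multiplicity. Then:
\begin{enumerate}
\item $\nu(c)\geq\min\nu(I_m(b))$, the minimum being over the matrices $b$ of degree $2s$.
\item $\nu(c)\geq-\kappa-\Lambda_s$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call content of a rational polynomial the least valuation of its coefficients. The content is unchanged if we substitute for the variables some integer polynomials which are algebraically independent modulo $2$. Indeed, we can assume that the content is $0$, and then the reduction modulo $2$ is nonzero before and after the substitution.

(1) Let $A,B$ be $m\times m$ matrices of indeterminates. Over $\overline{\mathbb F}_2$, any symmetric matrix with nonzero leading principal minors is of the form $A^\top A$, by symmetric Gaussian elimination and extraction of square roots. So the entries of $A^\top A$ and $B^\top B$ on and above the diagonal are algebraically independent modulo $2$, and $P$ has the same content as $P(A^\top A,B^\top B)$. By \eqref{gram}, the coefficients of the latter are integer combinations of integrals $I_m(b)$ of degree $2s$.

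(2) Applying \eqref{gram} to $FA,FB$ gives
$$P(A^\top\Omega A,B^\top\Omega B)=\int_{O_m}\prod_{t=1}^{2s}\left(A^\top\Omega(F^{-1}gF)B\right)_{i_tj_t}dg,$$
which has content at least $-\Lambda_s$ by Lemma \ref{split}. Let $q(z)=z_1z_{l+1}+\ldots+z_lz_{2l}$. The integer polynomials $\frac12(A^\top\Omega A)_{ii}$ and $(A^\top\Omega A)_{ij}$, $i<j$, are the coefficients of the quadratic form $y\to q(Ay)$. Over $\overline{\mathbb F}_2$, the quadratic forms in $m$ variables with nondegenerate polar form make up a nonempty Zariski open set, and they are all equivalent to $q$. So these coefficients are algebraically independent modulo $2$.

It follows that $P$, written in the variables $G_{ii}/2$, $H_{ii}/2$ and $G_{ij},H_{ij}$ with $i<j$, has content at least $-\Lambda_s$. In these variables our coefficient is $2^\kappa c$.
\end{proof}

\section{The even case}

Proposition \ref{coef} allows only $m$ values for the indices, so it applies to the cross expansion of the matrices in $M_{n-1}(\mathbb N)$. We call \emph{corner matrices} the admissible matrices of this size. For these, the term $N_s\theta_ST_S$ is a sum of contributions, one for each monomial of $P_S$. The off-diagonal entries of $1-ww^\top$ and $1-vv^\top$ are monomials up to sign, and $v,w$ are independent. So by Lemma \ref{gain}, with $c,\kappa$ as above, each contribution has valuation at least
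\begin{equation}\label{key}
\nu(N_s)+\nu(c)+\frac\kappa2.
\end{equation}

The last row and column are removed as follows.

\begin{lemma}\label{corner}
For any admissible $a$ of degree $d$ there is a ``corner reduction''
$$\Psi(a)=\sum\pm\Psi(a')+\sum\pm N_s\Psi(a''),$$
where the first sum has an odd number of terms, the $a'$ are corner matrices of degree $d$, and each $a''$ is a corner matrix of degree $d-2s$, for some $s\geq1$.
\end{lemma}

\begin{proof}
Group in pairs the factors of $u^a$ coming from the last row, and replace each pair by using
$$u_{nj}u_{nj'}=\delta_{jj'}-\sum_{i<n}u_{ij}u_{ij'}.$$
In each resulting monomial do the same with the last column, which does not bring back the last row. Each replacement preserves admissibility, and turns a monomial into $n-1$ signed monomials of the same degree, plus possibly one of lower degree. Since $n-1$ is odd, we end with an odd number of terms of degree $d$. Now integrate, and multiply by $Z_k(n)=N_sZ_{k-s}(n)$.
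\end{proof}

A sum of an odd number of units is a unit. In view of Theorem \ref{cross}, $\Psi(a)$ is therefore a unit for all admissible $a$ of degree $d$ as soon as the following hold:
\begin{enumerate}
\item[(i)] For corner matrices of degree $d$, the quantity \eqref{key} is positive whenever $s\geq1$.
\item[(ii)] For corner matrices $a''$ of degree $d-2s$, with $s\geq1$, we have $\nu(N_s\Psi(a''))>0$.
\end{enumerate}

\begin{proposition}\label{general}
If $\nu(N)\geq n^2\log_2n$, then $\Psi(a)$ is a unit for all admissible $a$ of degree $d$.
\end{proposition}

\begin{proof}
Consider first a corner matrix of arbitrary degree, and let $s\geq1$. The integer $N_s/N$ is divisible by $2^{s-1}(s-1)!$, and $\nu((s-1)!)\geq s-1-\log_2s$. Hence
$$\nu(N_s)\geq\nu(N)+2s-2-\log_2s.$$
Since $\kappa\leq2s$, Proposition \ref{coef}\,(2) gives $\nu(c)+\kappa/2\geq-s-\Lambda_s$. So \eqref{key} is at least $\nu(N)+f(s)$, where
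$$f(s)=s-3-(R+1)\log_2(s+m).$$
Let $C=2+2(R+1)\log_2n$. We have $f\geq-C$ on $[1,n^2-m]$. Since $R+1\leq n^2/4$, the function $f$ is increasing after this interval, and $C<n^2\log_2n$.

Thus \eqref{key} is always at least $\nu(N)-C$. In particular $\nu(\Psi)\geq-C$ on the corner matrices of all degrees. Both (i) and (ii) follow when $\nu(N)>C$.
\end{proof}

In the first two dimensions, using both parts of Proposition \ref{coef} gives the exact threshold.

\begin{proposition}\label{four}
Let $n=4$. Then $\nu(\Psi(a))\geq0$ for all admissible $a$, with equality if $4$ divides $N$.
\end{proposition}

\begin{proof}
On the two components of $O_2$ a monomial restricts, up to sign, to one and the same monomial in $\cos t,\sin t$. So by Proposition \ref{sphere}, $Z_s(2)I_2(b)$ is an integer for $b$ of degree $2s$. Since
$$\frac{N_s}{Z_s(2)}=\binom{N/2}{s},$$
Proposition \ref{coef}\,(1) gives $\nu(N_sc)\geq0$. This proves the inequality for corner matrices, hence for all matrices by Lemma \ref{corner}. It also proves (ii), and (i) when $\kappa\geq1$.

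When $\kappa=0$, Proposition \ref{coef}\,(2) gives $\nu(c)\geq-1$. If $4$ divides $N$ then $\nu(N_s)\geq2$, and (i) follows.
\end{proof}

\begin{proposition}\label{six}
Let $n=6$. If $8$ divides $N$, then $\Psi(a)$ is a unit for all admissible $a$ of degree $d$.
\end{proposition}

\begin{proof}
Propositions \ref{four} and \ref{coef}\,(1) give $\nu(c)\geq-\nu(Z_s(4))$. Moreover
$$\frac{N_s}{Z_s(4)}=\frac1{s+1}\binom{N/2}{s}=\frac1{N/2+1}\binom{N/2+1}{s+1}.$$
So in any degree we have $\nu(N_sc)\geq-\nu(N/2+1)$, and hence $\nu((N+2)\Psi)\geq1$ on corner matrices. In degree $d-2s$ the number $N+2$ becomes $N-2s+2$, which is the last factor of $N_s$. This proves (ii).

Now let $8$ divide $N$. Then $N/2+1$ is odd, so (i) holds when $\kappa\geq1$. For $\kappa=0$ there are three cases. At $s=1$ we have $c=1/4$ and $\nu(N_1)\geq3$. At $s=2$ we have $\nu(N_2)\geq4$ and $\Lambda_2=3$. Finally $\nu(N_3)\geq6$, so for $s\geq3$ we have
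$$\nu(N_s)\geq s+3>1+2\lfloor\log_2(s+1)\rfloor=\Lambda_s.$$
In the last two cases Proposition \ref{coef}\,(2) gives (i).
\end{proof}

We turn to the construction of zeros. It shows in particular that the moduli $4$ and $8$ above cannot be lowered.

\begin{proposition}\label{zeros}
If $\nu(N)\leq\nu(m)$ and the even number $d$ is large enough in terms of $n$, there is a $3\times3$ accidental zero of degree $d$.
\end{proposition}

\begin{proof}
Write $N=2^eM$ with $M$ odd, so that $e\geq1$ and $N/m\leq M\leq N/2$.

Assume first $e<\nu(m)$. In Proposition \ref{first} take the even numbers
$$\alpha=M-1,\qquad\beta=2^e,\qquad\gamma=m/2^e.$$
The number $\gamma'=d-3-\alpha-\beta-\gamma$ is odd, and positive for large $d$. The matrix has degree $d$, and $m(\alpha+1)(\beta+1)=N(m+\gamma)$, as required.

Assume now $e=\nu(m)$, so that $\mu=1+m/2^e$ is even. We use Proposition \ref{second}, with
$$\alpha=M-2,\qquad\beta=b-1,\qquad\beta'=(J+1)b-1,$$
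$$\gamma=\mu b-z-n+1,\qquad\gamma'=(J+1)z-n+1,$$
where $b$ is odd and $J,z$ are even. The parities are the required ones. The matrix has degree $d$ exactly when
\begin{equation}\label{dioph}
(\mu+2)b+J(b+z)=K,
\end{equation}
where $K=d-M+2n-1$ is even and at least $d/2$. In this case the expression in Proposition \ref{second} is
$$\frac{\mu b-z}{b}+\frac zb-1-(\mu-1)=0.$$
It remains to solve \eqref{dioph} with nonnegative matrix entries.

Let $g=\nu(\mu+2)$. Modulo $2^{g+2}$, the even number $K-(\mu+2)b$ depends only on $b$ modulo $4$, and its values at $b=1$ and $b=3$ are distinct. Choose one of these two classes on which it is nonzero modulo $2^{g+2}$. On this class, the largest power of $2$ dividing $K-(\mu+2)b$ is a constant. We take it as $J$, so that $2\leq J\leq2^{g+1}$.

Take $b$ in this class, at distance at most $2$ from $K/(\mu+2+2J)$, and set
$$z=\frac{K-(\mu+2)b}{J}-b.$$
Then $z$ is even, \eqref{dioph} holds, and $z-b$ is bounded in terms of $n$. Since $\mu\geq2$, the numbers $M$, $b$, $z$ and $\mu b-z$ tend to infinity with $d$. So $\alpha,\beta,\beta',\gamma,\gamma'$ are positive for large $d$.
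\end{proof}

Propositions \ref{general}--\ref{zeros} prove both assertions of Theorem B. At $n=4,6$ they fit together, as follows.

\begin{theorem}
Let $n\in\{4,6\}$, and let $d$ be even and large enough. The following are equivalent:
\begin{enumerate}
\item There is no accidental zero of degree $d$.
\item There is no accidental zero of degree $d$ and shape $3\times3$.
\item The number $N=n+d-2$ is divisible by $2(n-2)$.
\item $\Psi(a)$ is a unit for all admissible $a$ of degree $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (4) implies (1), and (1) implies (2). Since $n-2$ is a power of $2$, Proposition \ref{zeros} shows that (2) implies (3). Finally (3) implies (4) by Propositions \ref{four} and \ref{six}.
\end{proof}

\section{The shape problem}

For two-row matrices it is simpler to condition on the first row alone, as in Gorin's recursion \cite{gor}. This row is a uniform point $z\in S^{n-1}$, and the second row is uniform on the unit sphere of $z^\perp$. If the second row of $a$ has sum $2s$, Proposition \ref{sphere}\,(2) gives
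\begin{equation}\label{tworow}
I(a)=\frac1{Z_s(n-1)}\sum_{\sigma\in D_s}\E\left(H_\sigma\prod_jz_j^{a_{1j}}\right),\qquad H=1-zz^\top,
\end{equation}
where $H_\sigma$ is formed with a multi-index containing each $j$ exactly $a_{2j}$ times.

\begin{proposition}\label{two}
Let $a\in M_{2\times q}(\mathbb N)$ be admissible.
\begin{enumerate}
\item If $n$ is even, then $\Psi(a)$ is a unit.
\item If $q=2$, then $I(a)>0$ when the entries are even, and $I(a)<0$ when they are odd.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Expand an integrand in \eqref{tworow}. Up to sign, its part of degree $d$ is a single monomial, whose exponents are the column sums of $a$. The mean of this monomial, times $Z_k(n)$, is an odd integer. For a monomial of lower degree the same quantity is a multiple of $N$, hence even. Since $\#D_s$ and $Z_s(n-1)$ are odd, $\Psi(a)$ is a unit.

(2) The four entries have the same parity, and the even case is clear. In the odd case each $\sigma$ has an odd number $c$ of pairs joining an index $1$ to an index $2$. The corresponding integrand is $z_1^{a_{11}}z_2^{a_{12}}(-z_1z_2)^c$ times powers of $1-z_1^2$ and $1-z_2^2$, so it is negative almost everywhere.
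\end{proof}

The following statement contains Theorem C.

\begin{theorem}
Let $n\geq3$ and $2\leq p\leq q\leq n$. If $p=q=2$, or if $p=2$ and $n$ is even, there are no accidental zeros of shape $p\times q$. In all other cases there are infinitely many.
\end{theorem}

\begin{proof}
The first assertion is Proposition \ref{two}. In the other cases, either $n$ is odd and $q\geq3$, or $n$ is even and $p\geq3$. We then complete with zeros the matrices given by Theorem \ref{odd} for large composite $N$, respectively by Proposition \ref{zeros} for large $N\equiv2\pmod4$.
\end{proof}

\section{Concluding remarks}

For odd $n$ and for $n=4,6$, the degrees in which the vanishing rule is exact are now known, up to finitely many for each $n$. In these dimensions, and in large degree, the matrices of size at most $3\times3$ decide the question for all shapes.

For even $n\geq8$ a gap remains. Let $\epsilon_n$ be the least integer such that $\nu(N)\geq\epsilon_n$ excludes accidental zeros. Theorem B gives $\epsilon_4=2$, $\epsilon_6=3$, and in general
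$$\nu(n-2)+1\leq\epsilon_n\leq\lceil n^2\log_2n\rceil.$$

\begin{problem}
What is the value of $\epsilon_n$? In particular, which degrees with $N\equiv4\pmod8$ carry accidental zeros over $O_8$?
\end{problem}

Our constructions also need the degree to be large enough in terms of the dimension. Apart from the non-vanishing statements above, we have no results on accidental zeros when $d$ is small compared with $n$.

\end{document}
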